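# THE COST OF ACCURATE DENSITY ESTIMATES IN LIKELIHOOD RATIO ESTIMATION AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. Density estimation as an intermediate step.

An object drawn from one of two equally likely populations, with densities $f$ and $g$, is best assigned to the first when $f/g>1$. The traditional nonparametric route to this rule is to estimate each density and divide. Wahba [23] proposed her cross-validated density estimates with this use in mind, and chose their smoothing parameter to make the integrated square error small. She noted, however, that she saw no clear benefit in going through the densities, and she hoped for methods aimed at the ratio itself. Vapnik [22] later made a principle of avoiding such intermediate steps, and this principle motivates the direct methods surveyed in [21].

In this paper we find what the intermediate step costs. The question matters when the ratio is smoother than the densities, as it is when two populations share their fine structure. One might then hope that a cleverer density estimate, or a smoothing parameter chosen with both samples in view, would give good densities together with a much better ratio.

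We determine the minimax trade-off among three quantities: the error of the density estimates, the error of the resulting ratio or classifier, and the number of bits in the jointly chosen parameter. The setting is that of densities on a cube with Hölder logarithms of known smoothness, and the answer is exact up to logarithmic factors. The lower bounds place no restriction on the form of the estimates.

### 1.2. Earlier work.

Minimax rates for classification were obtained by Marron [15], Yang [24], and Audibert and Tsybakov [1]. Kpotufe [13] studied rates for estimating a ratio under smoothness assumptions on the ratio alone. None of these results requires the procedure to deliver accurate densities as well.

For kernel estimates it is known that the bandwidths which suit the densities need not suit the ratio. Kelsall and Diggle [12] showed the advantage of choosing the two bandwidths jointly. Hall and Kang [8] found cases in which classification calls for bandwidths of a larger order; see also [6]. For parametric models, the indirect and direct approaches were compared by Efron [5] and by Ng and Jordan [17]. Raina et al. [18] combined separately fitted models by means of a few jointly trained weights. All of these papers concern particular estimates.

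The closest general results that we know are the bias-variance inequalities of Low [14] and of Derumigny and Schmidt-Hieber [4]. When nothing is chosen jointly, our lower bound for the ratio is in essence an inequality of their type. With joint tuning, a large variance is no longer an obstruction by itself, because the two errors can be made to cancel. Nor does a variance bound settle the classification problem, in which only the order of the two estimates matters.

Several of our tools come from communication complexity. They are credited where they are used.

### 1.3. The size of the smoothing parameter, and the results.

Fix $d\ge1$, $0<\alpha<\beta$ and $L>0$. Put $\ell=\log(f/g)$. Let $\mathcal C$ be the class of pairs of densities on $[0,1]^d$ whose Hölder norms satisfy

$$\|\log f\|_{C^\alpha}\le L,\qquad \|\log g\|_{C^\alpha}\le L,\qquad \|\ell\|_{C^\beta}\le L .$$

We observe independent samples $X=(X_1,\dots,X_n)$ from $f$ and $Y=(Y_1,\dots,Y_n)$ from $g$. Let $\omega$ denote auxiliary random numbers, independent of the data. For an integer $B\ge0$, a *$B$-bit procedure* consists of measurable maps

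$$\lambda=\lambda(X,Y,\omega)\in\{1,\dots,2^B\},\qquad \hat f=\hat f(\,\cdot\,;X,\lambda,\omega),\qquad \hat g=\hat g(\,\cdot\,;Y,\lambda,\omega).$$

The estimates are positive functions, and are not required to integrate to one. Any tuning that uses only one sample is free. Thus $B=0$ covers all methods that treat the populations separately, including Wahba's once it is truncated to be positive. Choosing $k$ parameters jointly, each from a grid of $n$ values, takes about $k\log_2n$ bits.

A procedure has *accuracy* $\varepsilon$ if

$$E\|\hat f-f\|_2^2\le\varepsilon^2\quad\text{and}\quad E\|\hat g-g\|_2^2\le\varepsilon^2\qquad\text{for all }(f,g)\in\mathcal C .$$

Its ratio risk and its excess probability of misclassification are

$$E\|\log(\hat f/\hat g)-\ell\|_2^2\qquad\text{and}\qquad \frac12E\int|f-g|\,\big|1_{\{\hat f>\hat g\}}-1_{\{f>g\}}\big| .$$

Let $\mathcal R(\varepsilon,B)$ and $\mathcal E(\varepsilon,B)$ be the minimax values of these two risks over $\mathcal C$, among $B$-bit procedures of accuracy $\varepsilon$. They are infinite if there is no such procedure.

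The usual optimal rates for the densities and for the ratio are

$$\varepsilon_n=n^{-\alpha/(2\alpha+d)},\qquad r=n^{-\beta/(2\beta+d)} .$$

We consider accuracies in the range

$$\varepsilon_n\le\varepsilon\le n^{-\alpha/(2\beta+d)}. \tag{1.1}$$

The lower end corresponds to the best bandwidth for the densities. The upper end corresponds to the best bandwidth for the ratio, where the conflict disappears. Put

$$\sigma=(n\varepsilon^{d/\alpha})^{-1/2},\qquad K=\frac{\varepsilon}{\sigma},\qquad B^*=\frac{\varepsilon^{-d/\alpha}}{K^2},\qquad \gamma=\min\Big\{1,\frac{2\beta}{d}\Big\}.$$

Here $\sigma$ is the order of the standard deviation of a conventional estimate whose bias is $\varepsilon$. In the range (1.1) we have $r\le\sigma\le\varepsilon$.

For the ratio, joint tuning has a threshold. Theorem 1 shows that, if $\varepsilon$ is at least a large constant times $\varepsilon_n$, then

$$\mathcal R(\varepsilon,B)\asymp\begin{cases}\sigma^2,& B\le cB^*,\\ r^2,& B\ge C(1+B^*)\log n .\end{cases} \tag{1.2}$$

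Below the threshold, no procedure improves in order on a bandwidth fixed in advance. Above it, the intermediate step is free.

For classification the answer is different. Theorem 2 shows that, if $\varepsilon\ge\varepsilon_n\log^3n$, then up to powers of $\log n$ the risk $\mathcal E(\varepsilon,B)$ equals

$$\Phi(\varepsilon,B)=r+\frac1K\min\big\{\sigma,\;K^{-\gamma}(B+1)^{-\beta/d}\big\}. \tag{1.3}$$

The lower bounds hold throughout (1.1), and they lose no logarithm when $\varepsilon$ is a constant multiple of $\varepsilon_n$. Hence, when $B$ is at most a power of $\log n$, *rate-optimal density estimates of any kind give a ratio and a classifier whose worst-case rates are no better than that of the densities.*

In Section 2 we treat two problems of coordination that do not involve densities. Section 3 concerns the likelihood ratio, and Section 4 concerns classification. Section 5 lists what remains open.

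Throughout, $c$ and $C$ are positive constants depending only on $d,\alpha,\beta,L$, and $n$ is large in terms of these four numbers. Constants without subscripts may change from line to line.

## 2. Two Problems of Coordination.

In this section two parties each hold an input that the other cannot see. They have shared and private random numbers. A third party, who sees everything, announces one message. Each of the two then produces an output.

### 2.1. Agreeing on a point.

The first lemma is a form of correlated sampling; see Holenstein [10] and Braverman and Rao [3]. Its cost is quadratic in the distance between the inputs, a phenomenon also exploited by Raz [20].

**Lemma 1.** *Let the inputs be points $x,y$ of a finite-dimensional Euclidean space $V$, and let $\Delta\ge0$. There is a scheme with a message of at most $C(\Delta+\log n)$ bits which either reports failure or lets both parties compute the same point $\frac12(x+y)+G$. Given success,*

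$$Ee^{\langle e,G\rangle}\le e^{|e|^2/2},\qquad e\in V. \tag{2.1}$$

*If $|x-y|^2\le\Delta$, the probability of failure is at most $n^{-2}$.*

**Proof.** Let $\phi_x$ be the standard normal density centered at $x$, and let $S_x\subset V\times(0,\infty)$ be the region under its graph. A *trial* is a shared Poisson process of unit intensity on $V\times(0,\infty)^2$, whose last coordinate is regarded as time. The first party takes the $V$-coordinate of the earliest point over $S_x$. The second does the same with $S_y$.

Call the trial successful if the earliest point over $S_x\cup S_y$ lies over $S_x\cap S_y$. The parties then agree. By the Cauchy-Schwarz inequality, success has probability

$$\frac{\int\min(\phi_x,\phi_y)}{\int\max(\phi_x,\phi_y)}\ge\frac14\Big(\int\sqrt{\phi_x\phi_y}\Big)^2=\frac14e^{-|x-y|^2/4}.$$

Use $\lceil8e^{\Delta/4}\log n\rceil$ independent trials, and announce the first successful one, if any. This gives the stated message length and failure probability.

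Given success, $G$ has density proportional to $\exp(-\frac12|G|^2-\frac12|\langle G,x-y\rangle|)$. Its components orthogonal to $x-y$ are standard normal. The remaining component is independent of these, symmetric, and stochastically smaller in modulus than a standard normal variable. This proves (2.1). ∎

### 2.2. Preserving many orderings at once.

Now the inputs are $(i_1,\dots,i_M)$ and $(i'_1,\dots,i'_M)$. The pairs $(i_b,i'_b)$ are independent, identically distributed pairs of distinct integers in $\{0,\dots,R\}$. The message has $B$ bits, and the outputs are vectors $a,a'\in[-1,1]^M$. Put

$$s_b=\operatorname{sgn}(i_b-i'_b),\qquad \Gamma_b=s_b(a_b-a'_b).$$

Thus $\Gamma_b$ is the margin by which the outputs reproduce the order of the inputs in coordinate $b$.

We use the parallel repetition theorem of Raz [19], in the form proved by Holenstein [10]. Consider a finite game for two players who cannot communicate. Suppose that each has at most $2^k$ possible answers, where $k\geq1$, and that every strategy loses with probability at least $p$. Then every strategy for $m$ independent copies wins them all with probability at most $\exp(-cp^3m/k)$, where $c$ is absolute.

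**Lemma 2.** *Let $0<\tau\le1$. For each of the following statements there is a distribution of pairs, depending only on $\tau$ and having $R\le32/\tau$, for which the statement holds for every scheme.*

*(a) Always $|i_b-i'_b|=1$, and if $M\ge128(B+1)/\tau^2$, then $M^{-1}\sum_bE\Gamma_b<\tau/2$.*

*(b) If $0<\theta\le c_2\log^{-7}(3/\tau)$ and $M>(B+1)/\theta$, then $M^{-1}\sum_bP(\Gamma_b<\tau/2)>2\theta$. Here $c_2>0$ is absolute.*

**Proof.** (a) Take $R=\lceil16/\tau\rceil$ and the uniform distribution on the $2R$ ordered pairs of adjacent integers. Then $P(i_b\in\{0,R\})=1/R$.

Condition on the input and the random numbers of the first party. The signs $s_b$ with $0<i_b<R$ are then independent and symmetric, and $a$ is one of $2^B$ fixed vectors. The maximal inequality for sub-Gaussian variables gives

$$E\sum_bs_ba_b\le M/R+\sqrt{2MB}.$$

The same bound holds for $-E\sum s_ba'_b$. Hence $M^{-1}\sum E\Gamma_b\le\tau/8+\tau/4$.

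(b) We use the distribution familiar from lower bounds for comparing two numbers [16]. Let $k$ be the least integer with $2^{k-1}>4/\tau$, and let $R=2^{k+1}$. Bisect $[0,R]$ successively $k$ times, keeping the upper or lower half according to fair bits $z_1,\dots,z_k$. Let $i$ be the midpoint of the last interval. Choose $j$ uniformly from $\{1,\dots,k\}$, and let $i'$ be the point at which the $j$th bisection was made. Then $i\ne i'$, and $i>i'$ exactly when $z_j=1$.

Consider the game in which the players, with no message, answer integers $q(i),q'(i')\in\{0,\dots,2^{k-1}-1\}$. They win if $\operatorname{sgn}(q-q')=\operatorname{sgn}(i-i')$. Let a deterministic strategy lose with probability $p_j$ given $j$, and with probability $p$ overall. For fixed $j$, the number $i'$ is a function of $z_1,\dots,z_{j-1}$. So $z_j$ can be guessed from $q,z_1,\dots,z_{j-1}$ with error probability at most $p_j$. The binary entropy of $x$ is at most $2\sqrt x$ bits, and Fano's inequality gives

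$$1\le H(z_1,\dots,z_k\mid q)=\sum_jH(z_j\mid q,z_1,\dots,z_{j-1})\le\sum_j2\sqrt{p_j}\le2k\sqrt p .$$

Thus $p\ge1/(4k^2)$. By parallel repetition, a strategy without a message wins in all coordinates of a given set $\mathcal J$ with probability at most $\exp(-c|\mathcal J|/k^7)$. (The inputs outside $\mathcal J$ can be counted among the shared random numbers.)

Suppose now that the conclusion of (b) fails. Put $q_b=\lfloor2(a_b+1)/\tau\rfloor$, and define $q'_b$ likewise. Coordinate $b$ is won whenever $\Gamma_b\ge\tau/2$. By Markov's inequality, with probability at least $\frac12$ at most $4\theta M$ coordinates are lost. Hence, for some fixed value of the message, the strategy that always uses this value loses at most $4\theta M$ coordinates with probability at least $2^{-B-1}$.

Let $\mathcal J$ be an independent, uniformly random subset of $\{1,\dots,M\}$. Bounding from both sides the probability that this strategy wins throughout $\mathcal J$, we get

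$$2^{-B-1}\,2^{-4\theta M}\le\Big(\frac{1+e^{-c/k^7}}2\Big)^M\le2^{-5\theta M}.$$

The last step holds if $c_2$ is small enough. This says that $B+1\ge\theta M$, a contradiction. ∎

## 3. Estimating the Likelihood Ratio.

### 3.1. A density estimate whose bias cancels in ratios.

Let $V_j$ be the space of functions that are polynomials of degree less than $\lceil\beta\rceil$ on each dyadic cube of side $2^{-j}$. Put $\sigma_j=(2^{jd}/n)^{1/2}$. Define $p_j\in V_j$ by minimizing, on each such cube $I$,

$$\frac1n\sum_{X_i\in I}e^{-p(X_i)}+\int_Ip \tag{3.1}$$

over these polynomials, subject to $\sup_I|p|\le C_0$. The constant $C_0$ is fixed below. If there are several minimizers, take the one of least $L_2$ norm. Define $p'_j$ in the same way from $Y$.

The estimate $e^{p_j}$ is locally parametric, in the spirit of Hjort and Jones [9]. We use (3.1) rather than the likelihood because it makes the bias of the ratio depend on $\beta$, although each density has only smoothness $\alpha$.

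**Lemma 3.** *Let $(f,g)\in\mathcal C$, let $I$ be a dyadic cube of side $2^{-j}$, and let $y\ge0$. With probability at least $1-Ce^{-cy^2}$, we have everywhere on $I$*

$$|p_j-\log f|+|p'_j-\log g|\le C2^{-j\alpha}+y\sigma_j,\qquad |p_j-p'_j-\ell|\le C2^{-j\beta}+y\sigma_j. \tag{3.2}$$

**Proof.** Rescale $I$ to the unit cube. All norms on our space of polynomials are equivalent. For a bounded function $\phi$, let $\mathcal P\phi$ be the polynomial that minimizes $\int(e^{\phi-p}+p)$. This functional is strictly convex. Since $e^{-t}+t\ge|t|$, it is also coercive, and comparison with $p=0$ gives

$$\|\mathcal P\phi-\phi\|_1\le\int(e^\phi-\phi).$$

So $\|\mathcal P\phi\|_\infty$ is bounded in terms of $\|\phi\|_\infty$. Let $C_0$ be such a bound for $\|\phi\|_\infty\le L$. For every polynomial $q$ in our space,

$$\mathcal P(\phi+q)=\mathcal P\phi+q,\qquad \int e^{\phi-\mathcal P\phi}q=\int q. \tag{3.3}$$

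Let $\phi,\tilde\phi$ be bounded by a constant, and put $q=\mathcal P\phi-\mathcal P\tilde\phi$. By the second identity in (3.3) and the mean value theorem, $\int v\,(\phi-\tilde\phi-q)q=0$ for a function $v$ with $c\le v\le C$. Hence

$$\|\mathcal P\phi-\mathcal P\tilde\phi\|_\infty\le C\|\phi-\tilde\phi\|_\infty .$$

Now let $q$ be a Taylor polynomial of $\ell$, so that $\|\ell-q\|_\infty\le C2^{-j\beta}$. Since $\mathcal P(\log f)-q=\mathcal P(\log g+\ell-q)$, we obtain

$$\|\mathcal P(\log f)-\mathcal P(\log g)-\ell\|_\infty\le C2^{-j\beta}.$$

Since $\mathcal P0=0$, the same argument gives $\|\mathcal P(\log f)-\log f\|_\infty\le C2^{-j\alpha}$, and likewise for $g$.

It remains to bound the random error $q=p_j-\bar p$, where $\bar p=\mathcal P(\log f)$. Let $\hat\mu$ put mass $\sigma_j^2$ at each rescaled observation in $I$. Its mean $\mu$ has density $f$. By the minimizing property of $p_j$ and by (3.3),

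$$c\,\hat\mu(q^2)\le\hat\mu\big(e^{-\bar p}(e^{-q}-1+q)\big)\le(\hat\mu-\mu)(e^{-\bar p}q).$$

Fix a basis $\{e_k\}$ of the polynomials. Let $Z$ be the largest of the numbers $|(\hat\mu-\mu)(e_ke_l)|$ and $|(\hat\mu-\mu)(e^{-\bar p}e_k)|$. As $f\ge e^{-L}$ and $\|q\|_\infty\le2C_0$, the last display implies $\|q\|_\infty\le CZ$.

Each of the sums defining $Z$ has variance at most $C\sigma_j^2$ and terms bounded by $C\sigma_j^2$. Bernstein's inequality gives $P(\|q\|_\infty>y\sigma_j)\le Ce^{-cy^2}$ when $y\sigma_j\le2C_0$. For larger $y$ the probability is zero. The same holds for $p'_j$, and (3.2) follows. ∎

Let $J$ and $J_0$ be the least integers with $2^{-J\alpha}\le\varepsilon$ and $2^{-J_0\beta}\le r$. By (1.1),

$$J_0\le J,\qquad \sigma_J\asymp\sigma,\qquad \sigma_{J_0}\asymp r .$$

We use Lemma 3 in two ways. First, integration over $y$ shows that (3.2) holds in root mean square with $y=C$. Second, there is an event $\Omega$ of probability at least $1-n^{-2}$ on which (3.2) holds on all of $[0,1]^d$, for all $j\le J$, with $y=C\sqrt{\log n}$.

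### 3.2. A family of difficult pairs.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on $[\frac14,\frac12]^d$. The image of $[\frac14,\frac12]^d$ in any other cube is called the *plateau* of that cube.

Let $H\le1$ and $h\le H/4$ be powers of $2$. Divide $[0,1]^d$ into $M=H^{-d}$ *blocks* of side $H$. Divide the plateaus of the blocks into *cells* of side $h$. There are $N=(4h)^{-d}$ cells, and their own plateaus $I_z$ have total volume $16^{-d}$. Let $\Psi_b$ and $\psi_z$ be the copies of $\psi$ on block $b$ and cell $z$. For $w\in[-1,1]^N$ put

$$f=\Big(1+\sum_bu_b\Psi_b\Big)\Big(1+\delta\sum_zw_z\psi_z\Big),\qquad g=\Big(1+\sum_bu'_b\Psi_b\Big)\Big(1+\delta\sum_zw_z\psi_z\Big). \tag{3.4}$$

The first factors are constant on each cell, so both functions integrate to one. On block $b$ we have

$$\ell=\int_{u'_b}^{u_b}\frac{\Psi_b}{1+s\Psi_b}\,ds .$$

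The bumps at each scale have disjoint supports. It follows by scaling that, for a small constant $c_1\le\frac12$, the pair belongs to $\mathcal C$ whenever

$$\delta\le c_1h^\alpha,\qquad |u_b|,|u'_b|\le c_1H^\alpha,\qquad |u_b-u'_b|\le c_1H^\beta. \tag{3.5}$$

We first record the standard bounds

$$\mathcal R(\varepsilon,B)\ge cr^2,\qquad \mathcal E(\varepsilon,B)\ge cr\qquad\text{for all }\varepsilon,B. \tag{3.6}$$

To see them, take $\delta=0$, $u'=0$, $H\asymp n^{-1/(2\beta+d)}$, and $u_b=\pm c_1H^\beta$ with independent fair signs. Reversing one sign changes the law of the data by a Kullback-Leibler divergence of at most $CnH^{2\beta+d}\le C$. So at every point of a block plateau, any rule mistakes the sign of $\ell$ with probability at least $c$. At these points $|\ell|\asymp|f-g|\asymp r$, and (3.6) follows.

From now on $\delta>0$, and $h$ is the smallest power of $2$ with $\delta\le c_1h^\alpha$. Thus $N\asymp\delta^{-d/\alpha}$. Let the $w_z$ be independent of each other and of $(u,u')$, with density $\pi(w)=\frac32(1-|w|)^2$ on $[-1,1]$. Put

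$$\zeta_z=-\frac{\pi'(w_z)}{\pi(w_z)}=\frac{2\operatorname{sgn}w_z}{1-|w_z|},\qquad \xi_z=\sum_{i=1}^n\frac{\delta\psi_z(X_i)}{1+\delta w_z\psi_z(X_i)},$$

and define $\xi'_z$ in the same way from $Y$. Given the parameters, the terms of $\xi_z$ are independent, centered, and bounded by $2\delta$. Also

$$|\zeta_z|\ge2,\qquad E\zeta_z^2=12,\qquad Ew_z\zeta_z=1,\qquad E\sum_z\xi_z^2\le4n\delta^2. \tag{3.7}$$

The next lemma says that estimates which follow the fine structure $w$ must differ from each other. It starts from the integration by parts behind the van Trees inequality [7]. The idea of bounding a correlation with the score by the length of a message is used in [2].

**Lemma 4.** *Let $\lambda'$ be a function of $(X,Y,\omega)$ with at most $2^{B'}$ values. Let $A=A(X,\lambda',\omega)$ and $A'=A'(Y,\lambda',\omega)$ lie in $[-1,1]^N$. Then*

$$E\langle A,\zeta\rangle\le E\langle A-A',\xi\rangle+6\delta\sqrt{nB'} .$$

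**Proof.** The derivative of the log likelihood of $(X,Y)$ with respect to $w_z$ is $\xi_z+\xi'_z$. Since $\pi(\pm1)=0$, integration by parts gives

$$E\langle A,\zeta\rangle=E\langle A,\xi+\xi'\rangle=E\langle A-A',\xi\rangle+E\langle A',\xi\rangle+E\langle A,\xi'\rangle .$$

Condition on the parameters, $Y$ and $\omega$. Then $A'$ is one of $2^{B'}$ fixed vectors $a$. Because the cells are disjoint, each $\langle a,\xi\rangle$ is a sum of $n$ independent centered terms bounded by $2\delta$. Hoeffding's lemma and the maximal inequality give $E\langle A',\xi\rangle\le3\delta\sqrt{nB'}$. The last term is bounded in the same way. ∎

### 3.3. The threshold.

**Theorem 1.** *Let $\varepsilon$ satisfy (1.1).*

*(i) For every $B$ we have $\mathcal R(\varepsilon,B)\ge cr^2$. If $B\le cB^*$, then $\mathcal R(\varepsilon,B)\ge c\sigma^2$.*

*(ii) Suppose also that $\varepsilon\ge C\varepsilon_n$. Then $\mathcal R(\varepsilon,0)\le C\sigma^2$. If $B\ge C(1+B^*)\log n$, then $\mathcal R(\varepsilon,B)\le Cr^2$.*

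**Proof.** (i) The first statement is (3.6). For the second, consider a $B$-bit procedure of accuracy $\varepsilon$ and maximum ratio risk $\mathcal R$. Use (3.4) with $H=1$, $u=u'=0$ and $\delta=C_1\varepsilon$. Thus $f=g$, and $f=1+\delta w_z$ on $I_z$.

Truncate $(\hat f-1)/\delta$ to $[-1,1]$, and let $A_z$ be its average over $I_z$. Define $A'_z$ from $\hat g$. The truncation of $e^y$ to $[1-\delta,1+\delta]$ is a 2-Lipschitz function of $y$. Therefore

$$E|A-w|^2\le16^dN/C_1^2,\qquad E|A-A'|^2\le4\cdot16^dN\mathcal R/\delta^2 .$$

By (3.7), $E\langle A,\zeta\rangle\ge N/2$ if $C_1$ is large. Lemma 4 and the Cauchy-Schwarz inequality now give

$$N/2\le C\sqrt{Nn\mathcal R}+6\delta\sqrt{nB}.$$

Since $N^2/(n\delta^2)\asymp B^*$, the last term is at most $N/4$ when $B\le cB^*$. Hence $\mathcal R\ge cN/n\ge c\sigma^2$.

(ii) It is enough to achieve accuracy $C\varepsilon$ for each $\varepsilon$ in (1.1), since we may then replace $\varepsilon$ by $\varepsilon/C$. For $B=0$, take $\hat f=e^{p_J}$ and $\hat g=e^{p'_J}$, and apply Lemma 3.

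For the second statement, the two estimates agree on their fine structure. Put

$$x=p_J-p_{J_0},\qquad y=p'_J-p'_{J_0}.$$

By Lemma 3, $E\|x-y\|_2^2\le C\sigma^2$, and $\|x-y\|_2^2\le C\sigma^2\log n$ on $\Omega$. Give $V_J$ the norm $2^{Jd/2}\|\cdot\|_2/\varepsilon$. On $\Omega$ the squared distance from $x$ to $y$ is then at most $\Delta=CB^*\log n$.

Apply Lemma 1, with its message as $\lambda$. Let $\eta$ be the common output, truncated pointwise to $[-2C_0,2C_0]$, and let $\eta=0$ in case of failure. Put

$$\hat f=\exp(p_{J_0}+\eta),\qquad \hat g=\exp(p'_{J_0}+\eta).$$

Then $\log(\hat f/\hat g)=p_{J_0}-p'_{J_0}$ always, so the ratio risk is at most $Cr^2$.

By (2.1), given success, $E\|G\|_2^2\le\varepsilon^22^{-Jd}\dim V_J\le C\varepsilon^2$. The truncation does not increase the distance to $x$ or to $y$, and failure has probability at most $2n^{-2}$. So

$$E\|\log\hat f-p_J\|_2^2=E\|\eta-x\|_2^2\le C(\sigma^2+\varepsilon^2+n^{-2})\le C\varepsilon^2 .$$

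Since $\log\hat f$ is bounded, Lemma 3 gives $E\|\hat f-f\|_2^2\le C\varepsilon^2$. The same holds for $\hat g$. ∎

We remark that in this optimal procedure the jointly chosen parameter is not a bandwidth. It is the index of a random seed.

## 4. Classification.

### 4.1. The trade-off.

**Theorem 2.** *Let $\varepsilon$ satisfy (1.1), let $B\ge0$, and let $\Phi$ be given by (1.3).*

*(i) $\mathcal E(\varepsilon,B)\ge c\,(\log3K)^{-C}\,\Phi(\varepsilon,B)$.*

*(ii) If also $\varepsilon\ge\varepsilon_n\log^3n$, then $\mathcal E(\varepsilon,B)\le(\log n)^C\,\Phi(\varepsilon,B)$.*

The idea of (i) is that two accurate estimates must fall on opposite sides of the level $1$ on about a fraction $1/K$ of nearly every block. A good classifier must make these disagreements point in the right direction. The block averages then preserve many orderings with a margin, which Lemma 2 forbids.

**Proof of (i).** Put

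$$\rho=\log3K,\qquad T=\min\{\sigma,K^{-\gamma}(B+1)^{-\beta/d}\}.$$

Write $a\approx b$ if $a/b$ lies between $(C\rho^C)^{-1}$ and $C\rho^C$. By (3.6), it suffices to bound the risk below by $c\rho^{-C}T/K$ under the assumption

$$T\ge\Theta Kr,\qquad \Theta=C_*\rho^{C_*}. \tag{4.1}$$

The constant $C_*\ge1$ is chosen last. Fix a $B$-bit procedure of accuracy $\varepsilon$.

*Step 1. The prior.* In (3.4) take

$$\theta=c_0\rho^{-7},\qquad \delta=C_2\theta^{-3}\varepsilon .$$

Here $C_2$ depends only on $d$ and is fixed in Step 2. Put $\kappa=\delta\sqrt{nh^d}$, so that $1\le K\le\kappa\le CK\theta^{-C}$. Given the parameters, $\xi_z$ has variance at most $C\kappa^2$ and terms bounded by $1$. By Bernstein's inequality, the number $\Xi=C\kappa\log(3\kappa/\theta)$ satisfies

$$E(|\xi_z|-\Xi)_+\le\theta/8. \tag{4.2}$$

Let $\tau=\theta/(4\Xi)$. For $c_0\le\frac13$ we have $\log(3/\tau)\le C\rho\log(1/c_0)$, with $C$ independent of $c_0$. So we can fix $c_0$ small enough that $\theta\le c_2\log^{-7}(3/\tau)$. Then $\tau\approx1/K$.

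The choice of blocks depends on $\beta$. Recall that $H=M^{-1/d}$.

- If $\beta\le d/2$, use the distribution of Lemma 2(a). Let $M$ be the least power of $2^d$ with $M\ge128(B+1)/\tau^2$, and let $t=\min\{\varepsilon/R,\ c_1H^\beta\}$.
- If $\beta>d/2$, use the distribution of Lemma 2(b). Let $M$ be the least power of $2^d$ with $M>(B+1)/\theta$, and let $t=\min\{\varepsilon,\ c_1H^\beta\}/R$.

Put $u_b=ti_b$ and $u'_b=ti'_b$. In both cases

$$M\approx(B+1)K^{\gamma d/\beta},\qquad t\ge c\rho^{-C}T,\qquad 0\le u_b,u'_b\le\varepsilon .$$

By (4.1), $r\le\sigma/K$, so $r^{-d/\beta}=nr^2\le B^*$. Using (4.1) again,

$$(B+1)K^{\gamma d/\beta}\le T^{-d/\beta}\le\Theta^{-d/\beta}B^* .$$

Since $\theta^2N^2/(n\delta^2)\approx B^*$, a large enough $C_*$ ensures that

$$B+M\le\frac{\theta^2N^2}{144\,n\delta^2}. \tag{4.3}$$

The right side is at most $N$, because $\kappa\ge1$. Thus $h\le H/4$, as the construction requires, and (3.5) holds.

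*Step 2. The estimates disagree in nearly every block.* Let $A_z$ be the average over $I_z$ of the function that equals $1$ where $\hat f>1$ and $-1$ elsewhere. Define $A'_z$ from $\hat g$.

Put $w_0=\theta^2/288$, and take $C_2$ so large that $\varepsilon\le w_0\delta/4$. If cell $z$ lies in block $b$, then $f=(1+u_b)(1+\delta w_z)$ on $I_z$. If also $|w_z|\ge w_0$, then $f-1$ has the sign of $w_z$ there, and has modulus at least $w_0\delta/2$. Moreover $P(|w_z|<w_0)\le3w_0$. Chebyshev's inequality therefore gives, for large $C_2$,

$$\frac1N\sum_zE(A_z-\operatorname{sgn}w_z)^2\le12w_0+\frac{16^{d+1}\varepsilon^2}{w_0^2\delta^2}\le\frac{\theta^2}{12}. \tag{4.4}$$

Let $D_b$ be the average of $|A_z-A'_z|$ over the cells of block $b$. Let $\chi_b$ be the indicator of $D_b<\tau$, and write $\chi_z=\chi_b$ for the cells of that block. The pair $(\lambda,\chi)$ is a function of $(X,Y,\omega)$ with at most $2^{B+M}$ values. So Lemma 4 applies to the vectors $(\chi_zA_z)$ and $(\chi_zA'_z)$.

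By (3.7) and (4.4), the left side in that lemma, divided by $N$, is at least

$$\frac2M\sum_bE\chi_b-\theta .$$

By (4.2) and (4.3), the right side, divided by $N$, is at most

$$\Xi\tau+2\cdot\frac\theta8+\frac\theta2=\theta .$$

We conclude that

$$\frac1M\sum_bP(D_b<\tau)\le\theta. \tag{4.5}$$

*Step 3. The disagreements cannot all point the right way.* Let $W_z$ be the fraction of $I_z$ on which the rules $\hat f>\hat g$ and $f>g$ differ. Let $W_b$, $a_b$ and $a'_b$ be the averages of $W_z$, $A_z$ and $A'_z$ over the cells of block $b$.

On these $I_z$, the difference $f-g$ has sign $s_b=\operatorname{sgn}(i_b-i'_b)$ and modulus at least $t/2$. If $s_b=1$, every point with $\hat f\le1<\hat g$ is wrongly classified. If $s_b=-1$, the same is true of every point with $\hat g\le1<\hat f$. Hence $s_b(A_z-A'_z)\ge-2W_z$, and so

$$\Gamma_b=s_b(a_b-a'_b)\ge D_b-4W_b. \tag{4.6}$$

The vectors $a,a'$ are the outputs of a scheme of the kind considered in Section 2.2. The shared random numbers are $w$ and $\omega$, each party draws its sample privately from its density in (3.4), and the message is $\lambda$.

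Suppose that $M^{-1}\sum EW_b\le\theta\tau/8$. Then (4.5), (4.6) and Markov's inequality give both

$$\frac1M\sum_bE\Gamma_b\ge\tau(1-\theta)-\frac{\theta\tau}2\ge\frac\tau2\qquad\text{and}\qquad\frac1M\sum_bP\Big(\Gamma_b<\frac\tau2\Big)\le2\theta .$$

The first contradicts Lemma 2(a) when $\beta\le d/2$. The second contradicts Lemma 2(b) when $\beta>d/2$. So the excess risk, averaged over the prior, is at least

$$16^{-d}\cdot\frac t4\cdot\frac{\theta\tau}8\ge c\rho^{-C}\,T/K .\qquad∎$$

The procedure for (ii) uses the permitted error $\varepsilon$ in two ways. It first magnifies the smooth contrast between the populations until it exceeds the noise. It then rounds both estimates to a common grid and breaks ties with the smooth estimates. Rounding to a randomly shifted grid is the device used by Impagliazzo et al. [11] to make an estimate reproducible.

**Proof of (ii).** Write $\Lambda=\log n$. We construct a procedure of accuracy $\Lambda^3\varepsilon$ for each $\varepsilon$ in (1.1). Replacing $\varepsilon$ by $\varepsilon/\Lambda^3$ then proves the claim, since this changes $\Phi$ by at most a power of $\Lambda$.

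*Step 1. A common reference function.* Let $r\le t\le\sigma$. Let $i$ and $j$ be the least integers with $2^{-i\beta}\le Kt$ and $2^{-j\beta}\le t$. Since $Kt\le\varepsilon<1$, we have $1\le i\le j\le J_0$. On $\Omega$,

$$\|p_J-p'_J-\ell\|_\infty\le\Lambda\sigma,\qquad\|p_j-p'_j-\ell\|_\infty\le\Lambda t,\qquad\|p_{J_0}-p'_{J_0}-\ell\|_\infty\le\Lambda r. \tag{4.7}$$

Let $\Pi_k$ be the orthogonal projection onto $V_k$, and let $Q_k=\Pi_k-\Pi_{k-1}$. These operators are uniformly bounded in the supremum norm. So on $\Omega$,

$$\|Q_k(p_j-p'_j)\|_\infty\le C\Lambda2^{-k\beta},\qquad 1\le k\le j. \tag{4.8}$$

Give $V_j\ominus V_i$ the Euclidean norm defined by

$$|x|^2=(Kt)^{-2}\sum_{k=i+1}^j2^{kd}\|Q_kx\|_2^2 .$$

Take $x=p_j-\Pi_ip_j$ and $y=p'_j-\Pi_ip'_j$. By (4.8), on $\Omega$,

$$|x-y|^2\le\frac{C\Lambda^2}{(Kt)^2}\sum_{k=i+1}^j2^{k(d-2\beta)}\le C\Lambda^3\max\{(Kt)^{-d/\beta},K^{-2}t^{-d/\beta}\}=C\Lambda^3(K^\gamma t)^{-d/\beta}.$$

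Let $\lambda$ have two parts. The first is the message of Lemma 1 for $x$ and $y$, with this bound as $\Delta$. The second describes $\Pi_ip_j$ to within $1/n$ in the supremum norm, which takes at most $C2^{id}\Lambda$ bits. The total number of bits is at most

$$C_3\Lambda^3(K^\gamma t)^{-d/\beta}. \tag{4.9}$$

Let $\eta$ be the sum of the common output and the described function, and let $\eta=0$ in case of failure. Given success,

$$p_j-\eta=\tfrac12(x-y)-G+O(1/n).$$

By (4.8), $\|x-y\|_\infty\le C\Lambda Kt$ on $\Omega$.

To bound $G$, note that $\|Q_kv\|_\infty\le C2^{kd/2}\|Q_kv\|_2$ for all $v$. So evaluation at a point is a linear functional of norm at most $CKt\sqrt j$ on our Euclidean space. The supremum of an element of $V_j$ is at most a constant times its maximum modulus over $C2^{jd}$ fixed points. Hence (2.1) gives $\|G\|_\infty\le C\Lambda Kt$, except with probability $n^{-2}$. There is therefore an event $\Omega'\subset\Omega$, of probability at least $1-3n^{-2}$, on which

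$$\|p_j-\eta\|_\infty\le\Lambda^2Kt. \tag{4.10}$$

*Step 2. Magnification.* Let $[\,\cdot\,]$ denote truncation to the interval $[-2\Lambda^2Kt,\,2\Lambda^2Kt]$. Put

$$S=p_J+\frac\sigma t[p_j-\eta],\qquad S'=p'_J+\frac\sigma t[p'_j-\eta].$$

The added terms never exceed $2\Lambda^2\varepsilon$ in modulus. By (4.10), on $\Omega'$ the difference $[p_j-\eta]-[p'_j-\eta]$ has the sign of $p_j-p'_j$. Its modulus lies between $\min\{|p_j-p'_j|,\Lambda^2Kt\}$ and $|p_j-p'_j|$. With (4.7), this shows that on $\Omega'$

$$\begin{aligned}&\operatorname{sgn}(S-S')=\operatorname{sgn}\ell&&\text{where }|\ell|>3\Lambda t,\\&|S-S'|\le8\Lambda\sigma&&\text{where }|\ell|\le3\Lambda t.\end{aligned} \tag{4.11}$$

For $t=\sigma$, (4.11) also holds on $\Omega$ with $S=p_J$ and $S'=p'_J$. This choice needs no message.

*Step 3. Rounding.* Let $U$ be a shared uniform variable on $[0,1]$, independent of everything above. Define

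$$\log\hat f=\varepsilon\Big\lfloor\frac S\varepsilon+U\Big\rfloor+\frac{\varepsilon\,p_{J_0}}{3C_0},\qquad \log\hat g=\varepsilon\Big\lfloor\frac{S'}\varepsilon+U\Big\rfloor+\frac{\varepsilon\,p'_{J_0}}{3C_0}.$$

These functions are always within $3\Lambda^2\varepsilon\le1$ of $p_J$ and $p'_J$. By Lemma 3, the procedure has accuracy $C\Lambda^2\varepsilon\le\Lambda^3\varepsilon$.

Where the two integer parts differ, $\hat f-\hat g$ has the sign of $S-S'$. Where they agree, it has the sign of $p_{J_0}-p'_{J_0}$. So by (4.7) and (4.11), outside an event of probability $3n^{-2}$, a point can be wrongly classified in only two cases:

- $|\ell|\le\Lambda r$ at that point;
- $|\ell|\le3\Lambda t$ at that point, and the integer parts differ.

In the second case, the probability over $U$ that they differ is at most $8\Lambda\sigma/\varepsilon=8\Lambda/K$. Since $|f-g|\le C|\ell|$, the excess risk is at most

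$$C(\Lambda r+\Lambda^2t/K). \tag{4.12}$$

Finally, put $t_0=K^{-\gamma}\big(2C_3\Lambda^3/(B+1)\big)^{\beta/d}$. If $t_0\ge\sigma$, as is always the case for $B=0$, use $t=\sigma$ and no message. Otherwise use $t=\max\{t_0,r\}$, for which (4.9) is at most $(B+1)/2\le B$. In either case (4.12) is at most $\Lambda^C\Phi(\varepsilon,B)$. ∎

### 4.2. Optimally smoothed estimates.

When $\varepsilon$ is a constant multiple of $\varepsilon_n$, the number $K$ is bounded. The two lower bounds then give the following.

**Corollary.** *Let $A\ge1$. There is $c_A>0$, depending only on $A,d,\alpha,\beta,L$, such that the following holds for large $n$. Consider any $B$-bit procedure whose two density estimates have mean integrated square error at most $An^{-2\alpha/(2\alpha+d)}$ throughout $\mathcal C$. Its maximum excess probability of misclassification over $\mathcal C$ is at least*

$$c_A\min\{n^{-\alpha/(2\alpha+d)},\ (B+1)^{-\beta/d}\}.$$

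*If $B\le c_An^{d/(2\alpha+d)}$, its maximum ratio risk over $\mathcal C$ is at least $c_An^{-2\alpha/(2\alpha+d)}$.*

The number $(B+1)^{-\beta/d}$ is the precision with which $B$ bits can describe a function of Hölder smoothness $\beta$. So optimally smoothed estimates can classify faster than the density rate only if the jointly chosen parameter is about long enough to describe the likelihood ratio to that precision.

As an example, take $d=4$, $\alpha=1$ and $\beta=4$, so that $\varepsilon_n=n^{-1/6}$ and $r=n^{-1/3}$. Table I gives values from (1.2) and (1.3), with logarithms ignored.

| Accuracy $\varepsilon$ | Bits $B$ | Ratio error $\mathcal R^{1/2}$ | Excess misclassification $\mathcal E$ |
|---|---|---|---|
| $n^{-1/6}$ | from $0$ to $n^{1/6}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $n^{-1/6}$ | $n^{1/3}$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $n^{-1/6}$ | above $n^{2/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
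| $n^{-2/15}$ | $0$ | $n^{-7/30}$ | $n^{-1/3}$ |
| $n^{-1/12}$ | $0$ | $n^{-1/3}$ | $n^{-1/3}$ |

Table I. Minimax rates for $d=4$, $\alpha=1$, $\beta=4$.

The fourth row shows that classification is strictly cheaper than ratio estimation. A modest loss of accuracy in the densities restores the optimal classification rate with no joint tuning at all, while the ratio error remains far from optimal.

## 5. Further Work.

The threshold in Theorem 1 and the rate in Theorem 2 are determined only up to logarithms. It remains to find which of these are necessary.

Our procedures are meant to show that the lower bounds are sharp. They use $\alpha$, $\beta$, $L$ and shared random numbers, and their estimates do not integrate exactly to one. Those that send a message search through exponentially many seeds. We do not know whether the same trade-offs can be attained in polynomial time.

We have imposed no margin condition of the kind studied in [1]. Under such a condition, the exponents in (1.3) remain to be found.
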